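# Cutoff Pruning with a Guarantee: An $O(\log\log n)$-Approximation for Zero-Cost Additive Mixed Bundle Pricing, Tight under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed bundle pricing, a seller sets monotone subadditive prices for all subsets of $n$ products, and each of $m$ customer segments buys the subset it likes best. We determine how well this problem can be approximated when valuations are additive, costs are zero, and the segments are listed explicitly. The best previous guarantee we know of is the $O(\log n)$ ratio of component pricing. We give a deterministic polynomial-time algorithm with ratio $O(\log\log d)$, where $d\le n$ is the largest number of products that any one segment values. The algorithm applies cutoffs to segment-product matrices computed by a linear program, and it offers at most $m$ bundles. We also prove matching lower bounds. For an absolute constant $c>0$, ratio $c\log\log d$ is NP-hard for every sufficiently large fixed $d$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $c\log\log n$. Both directions use a price-free program with $mn$ binary variables whose value is within a factor of 8 of the optimal revenue. In the same setting, lotteries that customers may buy repeatedly and adaptively increase revenue by a factor of at most $O(\log\log d)$.

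## 1 Introduction

Sellers of software, media and data often offer overlapping collections of their products. Their customers can buy several collections and discard what they do not need. The mixed bundling model of Hanson and Martin (1990) accounts for this by requiring that no bundle cost more than any family of bundles covering it. The model has a price variable for each of the $2^n$ bundles, so it can be solved directly only for small catalogs.

Ding, Wu, Li and Wang (2025) propose to work with a much smaller object. They train a graph neural network to predict the $m\times n$ matrix recording which products each segment buys. They apply a cutoff to the prediction and optimize prices over the resulting bundles. Their experiments are encouraging, and they prove that their network class can represent the optimal matrix on suitable finite datasets. They give no worst-case profit guarantee. Their approach raises three questions:

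1. ***Sufficiency:*** *Can the optimal revenue be read from a segment-product matrix, without reference to a price schedule?*
2. ***Guarantees:*** *Can cutoffs applied to efficiently computable matrices provably improve on simple pricing policies?*
3. ***Limits:*** *What is the best guarantee available to any polynomial-time method?*

We answer these questions for additive valuations and zero costs, the usual model of information goods. Values may be correlated arbitrarily across products.

For the first question, call an assignment of bundles $B_k$ to segments *compatible* if
$$u_k(B_k\cap B_l)\le 2u_l(B_l)\qquad\text{for all segments }k,l,$$
where $u_k$ is the valuation of segment $k$. Theorem 1 shows that the largest total value of a compatible assignment is within a factor of 8 of the optimal revenue. Thus $m^2$ pairwise inequalities replace all the self-selection and cover constraints, up to a constant. It suffices to price each $B_k$ at $u_k(B_k)/2$.

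For the second question, Theorem 2 gives a deterministic polynomial-time $O(\log\log d)$-approximation, where $d\le n$ bounds the number of products valued by a segment. This improves exponentially on the $O(\log n)$ guarantee of component pricing (Chawla, Teng and Tzamos 2022).

For the third question, Theorem 3 shows that this order is optimal. It is optimal in $d$ unless P = NP, and optimal in $n$ under ETH. In particular, mixed bundle pricing has no constant-factor approximation unless P = NP, even with additive valuations and no costs.

Our contribution is theoretical. The constants in Theorem 2 are large and unoptimized, and we report no experiments.

## 2 Literature Review

Three lines of work bear on our results.

**Bundle pricing.** Following Adams and Yellen (1976), much of the literature studies restricted policies, including pure bundling (Bakos and Brynjolfsson 1999) and bundle-size pricing (Chu, Leslie and Sorensen 2011). When values are independent across products, the better of component pricing and pure bundling is a constant-factor approximation (Babaioff et al. 2020). Exact deterministic optimization remains hard in that setting (Chen et al. 2018). We follow the computational line of Hanson and Martin (1990) and Ding et al. (2025), in which the input is an arbitrary list of segments.

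**Buy-many mechanisms.** Monotone subadditive price schedules are exactly the deterministic buy-many mechanisms. Briest et al. (2010), for unit-demand buyers, and Chawla, Teng and Tzamos (2022), for general buyers, show that component pricing earns an $\Omega(1/\log n)$ fraction of the optimal buy-many revenue. For additive buyers, optimal component prices can be computed one product at a time. This gives the best earlier algorithm we know for our problem.

Chawla, Teng and Tzamos (2022) also show that mechanisms described by $2^{o(n^{1/6})}$ bits cannot beat the logarithmic ratio for additive buyers. Our menus avoid this obstacle because their length grows with $m$. Chawla et al. (2022) point out that no analogue of the polynomial-size linear program for buy-one mechanisms is known in the buy-many setting. They give algorithms for items ordered within a few categories. For unit-demand buyers, polynomial-factor hardness follows from Chalermsook, Laekhanukit and Nanongkai (2013). For additive buyers with listed types, we know of no earlier $o(\log n)$-approximation and no earlier superconstant hardness.

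**Rounding and hardness techniques.** Our peeling step is a greedy, deterministic counterpart of the price-scaling arguments of Briest et al. (2010) and Chawla, Teng and Tzamos (2022). From those papers we also take the per-product base prices used in Appendix D. The latter paper likewise uses nearly disjoint demand sets with geometrically spaced values to create a bundling gain. We round with common thresholds, as in Kleinberg and Tardos (2002), and use elementary contention resolution (see Chekuri, Vondrák and Zenklusen 2014). Our reduction encodes inconsistent labels as conflicts, in the spirit of Feige et al. (1996). It uses the coset codes of Ozarow and Wyner (1984), concatenated as in Forney (1966).

## 3 Problem Definition

There are $n$ products and $m$ segments. Segment $k$ has a rational weight $\alpha_k>0$ and rational values $u_{kj}\ge0$. It values a bundle $S\subseteq[n]$ at $u_k(S)=\sum_{j\in S}u_{kj}$. Costs are zero, so profit equals revenue. Rescaling the weights changes no ratio, so we do not normalize them.

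We assume $n\ge4$ and put $d=\max\{4,\max_k|\{j:u_{kj}>0\}|\}$. The symbol $\log$ denotes the base-two logarithm. Polynomial time means polynomial in the bit length of the input.

### 3.1 Mixed Bundling Formulation

A *price schedule* is a monotone subadditive function $p:2^{[n]}\to\mathbb R_{\ge0}$ with $p(\emptyset)=0$. Segment $k$ buys a bundle $X_k$ maximizing $u_k(X)-p(X)$, with ties broken in the seller's favor. Define
$$\mathrm{OPT}=\max_p\sum_k\alpha_k\,p(X_k).$$
The maximum exists because each fixed choice of the $X_k$ gives a linear program with bounded objective. This is the full formulation $\Xi(\mathfrak F)$ of Ding et al. (2025), with additive valuations and zero costs.

A *menu* is an explicit list of entries $(S_e,p_e)$ with $p_e\ge0$. A customer may buy any collection of entries and receives their union. A menu induces a price schedule with the same revenue: charge each bundle the cost of its cheapest cover, capped at a number larger than every $u_k([n])$. Hence no menu earns more than OPT. All our guarantees allow customers to combine entries.

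### 3.2 Assignments and Plans

An *assignment* is a list of bundles $B=(B_k)_{k\in[m]}$. Its value is $\mathrm{val}(B)=\sum_k\alpha_ku_k(B_k)$.

**Definition 1.** A *plan* is an assignment $B$ together with numbers $t_l\ge0$ such that
$$u_k(B_k\cap B_l)\le t_l\qquad\text{for all }k,l.$$
Its *load* is $\mathrm{load}(t)=\sum_l\alpha_lt_l$. An assignment is *compatible* if it is a plan with $t_l=2u_l(B_l)$.

Let $\Psi$ be the largest value of a compatible assignment. In terms of the segment-product matrix,
$$\Psi=\max_{q\in\{0,1\}^{m\times n}}\Big\{\sum_{k,j}\alpha_ku_{kj}q_{kj}\;:\;\sum_ju_{kj}q_{kj}q_{lj}\le2\sum_ju_{lj}q_{lj}\ \ \forall k,l\Big\}.$$

## 4 LP-Based Strategy

The algorithm first finds a plan of value $\Omega(\mathrm{OPT})$ while paying for a load of order $\log^3 d\cdot\mathrm{OPT}$. It then converts the plan into a compatible assignment, losing only the logarithm of this excess. We use the parameters
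$$\Delta=4d,\qquad H=\lceil2\log\Delta\rceil,\qquad \varepsilon=2^{-13}/H,\qquad J=\lceil33+3\log H\rceil .$$
Note that $J=O(\log\log d)$.

### 4.1 Segment-Product Linear Program

For an integer $w$, set $u^w_{kj}=u_{kj}$ if $\Delta^{w-1}\le u_{kj}<\Delta^{w+1}$, and $u^w_{kj}=0$ otherwise. Call $w$ a *window* if $u^w\neq0$. There are at most $2mn$ windows. We solve
$$
\begin{aligned}
\max\quad&\sum_{w,k}\alpha_k\,u^w_k\cdot(x^w_k-z^w_k)\\
\text{s.t.}\quad&u^w_k\cdot(x^w_l-z^w_k)_+\le4\,u^w_l\cdot y^w&&\forall w,k,l,\\
&0\le x^w_{kj}\le y^w_j,\quad 0\le z^w_{kj}\le y^w_j&&\forall w,k,j,\\
&\textstyle\sum_wy^w_j\le2&&\forall j.
\end{aligned}\tag{LP}
$$
Positive parts are taken coordinatewise, and auxiliary variables make the program linear. Informally, $x$ describes purchases at optimal prices and $z$ describes purchases at four times those prices. The vector $y^w$ records which products are used in window $w$.

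### 4.2 Cutoff Pruning

For each window $w$ and cutoff $\tau\in(0,2]$, define a plan by
$$B^{w,\tau}_k=\{j:\ u^w_{kj}>0,\ (1+\varepsilon)z^w_{kj}<\tau\le x^w_{kj}\},\qquad t^{w,\tau}_l=\max_ku_k(B^{w,\tau}_k\cap B^{w,\tau}_l).$$
For fixed $w$, the plan is constant on each of at most $2mn+1$ intervals of cutoffs. A *piece* $\sigma$ is a window together with one such interval. Write $\mu_\sigma\le2$ for the interval's length and $(B^\sigma,t^\sigma)$ for its plan. A piece *uses* the products that appear in its bundles.

### 4.3 Merging

Let $\chi_\sigma\in\{0,1\}$ indicate a selection of pieces. Delete every product used by two or more selected pieces. Let $B_k$ be the union of what remains of the selected bundles $B_k^\sigma$, and let $t_l=\sum_\sigma\chi_\sigma t^\sigma_l$. We choose the selection using the multilinear polynomial
$$\Phi(\chi)=\sum_\sigma\chi_\sigma\Big[\sum_k\sum_{j\in B^\sigma_k}\alpha_ku_{kj}\Big(1-\sum_{\sigma'\ne\sigma:\ \sigma'\text{ uses }j}\chi_{\sigma'}\Big)-2^{-J}\mathrm{load}(t^\sigma)\Big].$$

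### 4.4 Peeling and Pricing

The procedure **Peel** takes entries $(S_e,p_e)$, a set $G_k$ for each segment, and a number $\theta>0$ such that $u_k(G_k\cap S_e)\le\theta p_e$ for all $k,e$.

Round $i\ge1$ has threshold $\theta_i=2^{-i}\theta$. For each $k$, while some entry satisfies $u_k(G_k\cap S_e)>\theta_ip_e$, segment $k$ *takes* that entry and we remove $S_e$ from $G_k$. The round outputs the assignment $B^i$, where $B_k^i$ consists of the products removed from $G_k$ during the round. Each step removes a product, so each round takes polynomial time.

**Algorithm 1.**

1. Solve (LP) and form the pieces.
2. Start from $\chi_\sigma=\mu_\sigma/4$. Round the coordinates to 0 or 1 one at a time, never decreasing $\Phi$. Merge the selected pieces into $(B,t)$.
3. Run Peel for $J$ rounds with entries $(B_l,t_l)$, sets $G_k=B_k$ and $\theta=1$. Let $B^\star$ be the output of largest value.
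4. Offer each $B^\star_k$ at price $u_k(B^\star_k)/2$.

## 5 Theoretical Foundation

All results concern the additive, zero-cost model of Section 3. Proofs are in the appendix.

### 5.1 Representation Result

**Theorem 1.**

(a) *If $B$ is compatible, the menu offering each $B_l$ at price $u_l(B_l)/2$ collects at least $u_k(B_k)/8$ from every segment $k$, however ties are broken.*

(b) *Given any menu, one can compute a compatible assignment whose value is at least $1/8$ of the menu's revenue. The running time is polynomial in the sizes of the instance and the menu.*

*Moreover, $\mathrm{OPT}/8\le\Psi\le8\,\mathrm{OPT}$.*

The procedure in part (b) never computes a customer's best purchase, which is itself a covering problem.

### 5.2 Approximation Guarantee

**Theorem 2.** *Algorithm 1 is deterministic and runs in polynomial time. Its menu has at most $m$ entries and earns at least*
$$2^{-18}\,\mathrm{OPT}/J=\Omega(\mathrm{OPT}/\log\log d).$$

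### 5.3 Matching Hardness

Say that an algorithm *achieves ratio* $\lambda$ if it always returns a number in $[\mathrm{OPT}/\lambda,\mathrm{OPT}]$, or always returns a menu earning at least $\mathrm{OPT}/\lambda$. ETH asserts that 3SAT requires time exponential in the number of variables (Impagliazzo and Paturi 2001).

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

(i) *For every sufficiently large fixed $d_0$, achieving ratio $c\log\log d_0$ on instances with $d\le d_0$ is NP-hard.*

(ii) *Under ETH, no polynomial-time algorithm achieves ratio $c\log\log n$ for all sufficiently large $n$.*

The reduction combines two devices. A partial order forces each product to serve only segments carrying mutually consistent Label Cover labels. A code then hides each segment's willingness to pay from every small part of its demand set. A satisfying labeling lets the seller supply whole demand sets and discriminate among $\Theta(\log\log d)$ price tiers. Without a good labeling, the seller can mostly supply only small parts of demand sets. On those parts the tiers look identical, so price discrimination fails.

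## 6 Extension: Lotteries

A *lottery menu* is a finite list of priced distributions over bundles. A customer buys entries adaptively, with repetition and independent draws. The customer keeps the union of the outcomes and maximizes expected surplus. Let $\mathrm{OPT}_{\rm lot}$ be the supremum of revenue over lottery menus. This is the adaptive buy-many benchmark, for which finite menus suffice (Chawla, Teng and Tzamos 2020).

**Theorem 4.** *For additive valuations and zero costs, $\mathrm{OPT}_{\rm lot}=O(\log\log d)\cdot\mathrm{OPT}$.*

Comparison with component pricing previously gave $O(\log n)$. By Theorems 2 and 4, Algorithm 1 is an $O((\log\log d)^2)$-approximation even against lotteries. We do not claim that Theorem 4 is tight.

## 7 Conclusion

For additive valuations and zero costs, a pairwise condition on the segment-product matrix determines the mixed bundling revenue up to a constant. Cutoffs applied to a linear program achieve ratio $O(\log\log d)$. No polynomial-time method improves this order unless P = NP.

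Two questions remain open. First, our algorithm does not cover production costs or the strictly concave valuations considered by Ding et al. (2025). Second, the instances behind Theorem 3(ii) have far more segments than products. We have not determined the best ratio as a function of $n$ when $m$ is polynomial in $n$.

# Appendix

## A Compatible Assignments

**Lemma 1.** *In round $i$ of Peel, the entries taken by segment $k$ have total price at most $u_k(B^i_k)/\theta_i$. The assignment $B^i$ is compatible.*

*Proof.* Taking entry $e$ removes products worth more than $\theta_ip_e$ to $k$. The removed sets are disjoint, which gives the first claim.

At the start of round $i$, every entry satisfies $u_k(G_k\cap S_e)\le2\theta_ip_e$. For $i=1$ this is the input condition, and for $i>1$ it is the stopping condition of the previous round. At that moment $B_k^i\subseteq G_k$.

Let $T$ be the set of entries taken by $l$ in round $i$. These entries cover $B^i_l$, so
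$$u_k(B^i_k\cap B^i_l)\le\sum_{e\in T}u_k(B^i_k\cap S_e)\le2\theta_i\sum_{e\in T}p_e\le2u_l(B^i_l).\qquad\square$$

*Proof of Theorem 1.* (a) Suppose $k$ buys the bundles indexed by $T$, with union $S$. Adding $B_k$ cannot increase its surplus, so $u_k(B_k\setminus S)\le u_k(B_k)/2$. Therefore
$$\tfrac12u_k(B_k)\le\sum_{l\in T}u_k(B_k\cap B_l)\le2\sum_{l\in T}u_l(B_l).$$
The right side is four times the payment.

(b) Let every $G_k$ be the set of products lying in no zero-priced entry. Choose a power of two $\theta\ge1$ that satisfies the input condition of Peel and has polynomial bit length. Run Peel through the round with threshold $1/2$.

Fix $k$. Let $Z$ be the union of the zero-priced entries and all entries taken by $k$, and let $p'$ be their total price. At termination, $u_k(S_e\setminus Z)\le p_e/2$ for every entry. Suppose that $k$ actually buys a collection with union $X$ and total price $p$. Then $u_k(X)\le u_k(Z)+p/2$. Optimality gives $u_k(X)-p\ge u_k(Z)-p'$. Combining these inequalities with Lemma 1,
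$$p\le2p'\le2\sum_iu_k(B^i_k)/\theta_i .$$
Since $\sum_i1/\theta_i\le4$, the revenue is at most $8\max_i\mathrm{val}(B^i)$.

Part (a) gives $\Psi\le8\,\mathrm{OPT}$. Applying part (b) to an optimal schedule, viewed as a menu listing all bundles, gives $\mathrm{OPT}\le8\Psi$. $\square$

**Lemma 2.** *Let $(B,t)$ be a plan and $I\ge1$ an integer. Run Peel as in Step 3 of Algorithm 1 for $I$ rounds. Some round has value at least $(\mathrm{val}(B)-2^{-I}\mathrm{load}(t))/I$. Consequently, in every instance,*
$$\mathrm{val}(B)\le8I\cdot\mathrm{OPT}+2^{-I}\mathrm{load}(t).\tag{1}$$

*Proof.* Definition 1 is the input condition of Peel. After round $I$, we have $u_k(G_k)=u_k(G_k\cap B_k)\le2^{-I}t_k$. So the values of the $I$ rounds sum to at least $\mathrm{val}(B)-2^{-I}\mathrm{load}(t)$. Each of these values is at most $8\,\mathrm{OPT}$, by Lemma 1 and Theorem 1(a). $\square$

## B Analysis of Algorithm 1

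Let $\mathrm{rev}_j=\max_{s\ge0}s\sum_{k:u_{kj}\ge s}\alpha_k$. Component prices form a price schedule, so $\sum_j\mathrm{rev}_j\le\mathrm{OPT}$. For every $s>0$,
$$\sum_{k:\ s\le u_{kj}<2s}\alpha_ku_{kj}\le2\,\mathrm{rev}_j.\tag{2}$$
The value range of a window is covered by $H$ intervals of this form. Hence every feasible solution of (LP) satisfies
$$\sum_{w,k}\alpha_k\,u^w_k\cdot y^w\le\sum_{w,j}2H\,\mathrm{rev}_j\,y_j^w\le4H\cdot\mathrm{OPT}.\tag{3}$$

**Lemma 3.** *The value of (LP) is at least $2^{-10}\mathrm{OPT}$.*

*Proof.* Take a compatible assignment $B$ of value $\Psi$, and put $v_k=u_k(B_k)$. For each $k$ with $v_k>0$, define
$$B'_k=\{j\in B_k:u_{kj}\ge v_k/(2d)\},\qquad w(k)=\lfloor\log_\Delta v_k\rfloor .$$
Then $u_k(B'_k)\ge v_k/2$, and $u_{kj}=u^{w(k)}_{kj}$ for $j\in B'_k$.

If $j\in B'_k\cap B'_l$, compatibility gives $v_k/(2d)\le2v_l$, that is, $v_k\le\Delta v_l$. By symmetry, $|w(k)-w(l)|\le1$. Each product therefore lies in at most two of the sets $A_w=\bigcup_{k:w(k)=w}B'_k$.

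Consider the instance with products $A_w$ and values $u^w$, and let $\mathrm{OPT}_w$ be its optimum. Give each segment with $w(k)=w$ the pair $(B'_k,2v_k)$, and give every other segment $(\emptyset,0)$. This is a plan for that instance. Put $\Psi_w=\sum_{k:w(k)=w}\alpha_kv_k$. Inequality (1) with $I=3$ gives $\Psi_w/2\le24\,\mathrm{OPT}_w+\Psi_w/4$. Thus $\mathrm{OPT}_w\ge\Psi_w/96$.

Let $p$ be an optimal schedule for this instance. Let $X_k$ and $Z_k$ be the purchases of $k$ under $p$ and $4p$, respectively. Under $4p$, segment $k$ weakly prefers $Z_k$ to $Z_k\cup X_l$. Subadditivity gives
$$u^w_k(X_l\setminus Z_k)\le4p(X_l)\le4u^w_l(A_w).$$
Under $p$, it weakly prefers $X_k$ to $Z_k$, so $u^w_k(X_k)-u^w_k(Z_k)\ge p(X_k)-p(Z_k)$. Since $4p$ is also a schedule, $\sum_k\alpha_kp(Z_k)\le\mathrm{OPT}_w/4$.

Take $x^w_k,z^w_k,y^w$ to be the indicator vectors of $X_k,Z_k,A_w$. This solution is feasible. Its objective is at least
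$$\tfrac34\sum_w\mathrm{OPT}_w\ge\Psi/128\ge2^{-10}\mathrm{OPT}.\qquad\square$$

**Lemma 4.** *The pieces satisfy*
$$\sum_\sigma\mu_\sigma\,\mathrm{val}(B^\sigma)\ge2^{-11}\mathrm{OPT},\qquad\sum_\sigma\mu_\sigma\,\mathrm{load}(t^\sigma)\le2^{20}H^3\,\mathrm{OPT}.$$
*The pieces using any given product have total length at most 2.*

*Proof.* Since $z^w_{kj}\le y^w_j$,
$$\int_0^2u_k(B^{w,\tau}_k)\,d\tau\ge u^w_k\cdot(x^w_k-z^w_k)-\varepsilon\,u^w_k\cdot y^w .$$
Multiply by $\alpha_k$ and sum over $w,k$. Lemma 3 and (3) give the first bound, because $4H\varepsilon=2^{-11}$.

For the second bound, fix $w$ and $l$, and put $Y=u^w_l\cdot y^w$. We have three estimates.

- Every $j\in B^{w,\tau}_k\cap B^{w,\tau}_l$ satisfies $x^w_{lj}-z^w_{kj}\ge\varepsilon\tau/2$. The first constraint of (LP) then gives $t^{w,\tau}_l\le8Y/(\varepsilon\tau)$.
- Each $B_k^{w,\tau}$ has at most $d$ products, each worth less than $\Delta^{w+1}$ to $k$. So $t^{w,\tau}_l\le d\Delta^{w+1}$.
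- If $B^{w,\tau}_l\ne\emptyset$, then $Y\ge\Delta^{w-1}\tau$. So $t^{w,\tau}_l=0$ for $\tau>Y/\Delta^{w-1}$.

If $Y=0$, then $t_l^{w,\tau}$ vanishes for all $\tau$. Otherwise, split the integral at $\tau=Y/(d\Delta^{w+1})$ to obtain
$$\int_0^2t^{w,\tau}_l\,d\tau\le Y+\frac{8Y}{\varepsilon}\ln(d\Delta^2)\le\frac{17H}{\varepsilon}\,Y.$$
By (3), the weighted sum of these integrals is at most $68\cdot2^{13}H^3\,\mathrm{OPT}\le2^{20}H^3\,\mathrm{OPT}$.

Finally, the plan at $(w,\tau)$ uses product $j$ only if $\tau\le y^w_j$, and $\sum_wy^w_j\le2$. $\square$

*Proof of Theorem 2.* Fix any selection $\chi$. A surviving product in $B_k\cap B_l$ lies in $B^\sigma_k\cap B^\sigma_l$ for a single selected piece $\sigma$. Hence the merged pair $(B,t)$ is a plan.

For a product used by a selected piece, the inner parenthesis in $\Phi$ equals 1 if the product survives and is nonpositive otherwise. Therefore
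$$\mathrm{val}(B)-2^{-J}\mathrm{load}(t)\ge\Phi(\chi).$$

At the starting point $\chi_\sigma=\mu_\sigma/4$, each inner parenthesis is at least $1/2$ by Lemma 4. The same lemma then gives
$$\Phi\ge\big(2^{-14}-2^{18-J}H^3\big)\mathrm{OPT}\ge2^{-15}\mathrm{OPT}.$$
Because $\Phi$ is affine in each coordinate, Step 2 can round without decreasing it. By Lemmas 1 and 2, $B^\star$ is compatible and has value at least $2^{-15}\mathrm{OPT}/J$. Theorem 1(a) gives the revenue bound.

The linear program and the list of pieces have polynomial size, so every step takes polynomial time. $\square$

## C Hardness of Approximation

### C.1 Preliminaries

A Label Cover instance consists of a bipartite graph $(\mathcal X,\mathcal V,E)$ and, for each edge $e$, a map $\pi_e$ from left labels to right labels. A labeling satisfies $e=(x,v)$ if $\pi_e$ sends the label of $x$ to the label of $v$. We use the following consequence of Arora et al. (1998), Feige (1998) and Raz (1998).

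**Label Cover theorem.** *There is a constant $c_0>0$ such that, for every integer $s\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(s)}$ into a Label Cover instance with these properties. The graph is simple, with all left degrees $3^s$ and all right degrees $5^s$. The left and right label sets are $[7^s]$ and $[2^s]$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $2^{-c_0s}$ fraction of the edges.*

We also need a standard random coset code.

**Lemma 5.** *For every sufficiently large prime $b$ and every integer $M\ge b^2$, one can find nonempty sets $C_\xi\subseteq\mathbb F_b^M$, for $\xi\in\mathbb F_b$, in time $b^{O(M^2)}$ such that:*

(a) *a uniform word of $C_\xi$ is uniformly distributed on every set of at most $M/b^2$ coordinates;*

(b) *if $\xi\ne\xi'$, a word of $C_\xi$ and a word of $C_{\xi'}$ agree in at most $2M/b$ coordinates.*

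*Proof.* Put $M_0=\lfloor M/b^2\rfloor$ and $\kappa=\lceil5M/b^2\rceil$. Draw $g_0,\dots,g_\kappa$ independently and uniformly from $\mathbb F_b^M$. Let $C_\xi=\xi g_0+\mathrm{span}(g_1,\dots,g_\kappa)$.

Property (a) fails only if a nonzero vector supported on at most $M_0$ coordinates is orthogonal to $g_1,\dots,g_\kappa$. The number of such vectors is at most $\binom M{M_0}b^{M_0}\le(2eb^3)^{M_0}\le b^{4M_0}$. So (a) fails with probability at most $b^{4M_0-\kappa}\le1/b$.

Property (b) fails only if a nontrivial linear combination of the $g_i$ has more than $2M/b$ zeros. By the Chernoff bound, this has probability at most $b^{\kappa+1}e^{-M/(3b)}$. Since $\kappa+1\le7M/b^2$, the probability is below $1/2$ for large $b$.

Thus suitable vectors exist, and exhaustive search finds them. $\square$

### C.2 Construction

Fix a large prime $b$. Let $s=O(\log b)$ be the least integer with $2^{-c_0s}\le b^{-6}$ and $3^s\ge b^6$. Define
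$$D=3^s,\qquad R=7^s,\qquad r=\lfloor\log b\rfloor,\qquad\eta=\frac1{bR},\qquad L=2bR^2,$$
$$P=5^sRL,\qquad Q=b^2DP/\eta^2,\qquad q=bQ^L.$$

**Nodes.** A *node* at a right vertex $v$ is a triple $a=(e,\beta,h)$. Here $e$ is an edge at $v$, $\beta\in[R]$ is a left label, and $h\in[L]$ is a *height*. We call $\pi_e(\beta)$ the node's *projection*. There are $P$ nodes at $v$. For two of them, write $(e',\beta',h')\prec(e,\beta,h)$ if $h'<h$ and either

- $\pi_{e'}(\beta')<\pi_e(\beta)$, or
- $e'=e$, $\pi_e(\beta')=\pi_e(\beta)$ and $\beta'<\beta$.

This is a strict partial order.

**Products.** A *site* at $v$ is a function $\omega$ from the nodes at $v$ to $[q]$. The products at $v$ are the pairs $(\omega,z)$ with $z\in\mathbb F_b$. Different right vertices have disjoint sets of products.

A *cell* of a node $a$ is a set of sites obtained by fixing $\omega(a')$ for every $a'\preceq a$. The cells of $a$ partition the sites at $v$ into sets of equal size. This size is at least $q\ge b^2$, because the other nodes of the same height remain free. For nodes at the same vertex, the definition gives two properties.

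- **(C1)** If $a'\prec a$, each cell of $a$ lies inside one cell of $a'$.
- **(C2)** If $a'\not\preceq a$, each cell of $a'$ contains at most a $1/q$ fraction of any cell of $a$.

**Segments.** Fix a code from Lemma 5 for each required length. Fix an ordering of the sites in each cell and of the edges at each left vertex. There is one segment $k$ for each outcome of the following experiment. Every choice is uniform, and choices for different edges are conditionally independent.

1. Choose $x\in\mathcal X$, $\beta\in[R]$ and $h\in[L]$.
2. For each of the $D$ edges $e$ at $x$, choose a cell $K_e$ of the node $(e,\beta,h)$. Call $g=(x,\beta,h,(K_e)_e)$ the segment's *group*.
3. Choose a *tier* $i\in\{0,\dots,r-1\}$, also viewed as an element of $\mathbb F_b$.
4. Choose an *outer word* $\xi\in C_i$ of length $D$, indexed by the edges at $x$.
5. For each such edge $e$, choose an *inner word* $\phi_e\in C_{\xi_e}$ of length $|K_e|$, indexed by the sites of $K_e$.

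Put $V_k=2^iQ^h$. For each edge $e$ at $x$ and each $\omega\in K_e$, segment $k$ values the product $(\omega,\phi_e(\omega))$ at $V_k/(D|K_e|)$. It values all other products at zero. Because the graph is simple, different edges contribute different products, and the total value is $V_k$.

Set $\alpha_k=\Pr[k]/V_k$. Then every assignment satisfies
$$\mathrm{val}(B)=\mathbb E\,[u_k(B_k)/V_k].$$

### C.3 Satisfiable Formulas

**Lemma 6.** *If some labeling satisfies every edge, then $\Psi\ge1/R$.*

*Proof.* Fix such a labeling. Serve a segment if its $\beta$ is the label of its vertex $x$, and assign it all the products it values. Assign the empty bundle to every other segment. This assignment has value $1/R$.

To check compatibility, it suffices to consider served segments $k,l$ with $V_k>V_l$.

Suppose first that they have the same pair $(x,h)$. Their tiers then differ, and $V_k\le bV_l/2$. Their outer words agree on at most a $2/b$ fraction of the edges. On any other edge, either their cells are disjoint, or their cells coincide and their inner words agree on at most a $2/b$ fraction of the sites. Hence
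$$u_k(B_k\cap B_l)\le(4/b)V_k\le2V_l.$$

Suppose instead that their pairs $(x,h)$ differ. At any common right neighbor, their nodes are distinct and have the same projection. If the nodes lie on the same edge, they also have the same label. So the nodes are incomparable. By (C2), $u_k(B_k\cap B_l)\le V_k/q\le1\le V_l$. $\square$

### C.4 Unsatisfiable Formulas

**Lemma 7.** *If every labeling satisfies at most a $b^{-6}$ fraction of the edges, then $\Psi\le74/(rR)$.*

*Proof.* Let $B$ be compatible. We may assume that each $B_k$ contains only products that $k$ values.

We will consider families $A=(A_a)$, where $A_a$ is a set of products at the right vertex of node $a$. Let $\delta(A_a)$ be its density among the products at that vertex. Let $A[k]$ be the union of $A_a$ over the $D$ nodes of segment $k$. Cells are chosen uniformly, and each coordinate of an inner word is uniform by Lemma 5(a). Hence, with $a$ uniform over all nodes,
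$$\mathbb E\,[u_k(A[k])/V_k]=\mathbb E_a\,\delta(A_a).\tag{4}$$

**Step 1: Each product essentially serves an antichain.**

Take a node $a=(e,\beta,h)$ with $e=(x,v)$, and a product $j=(\omega,z)$ at $v$. Let $\nu_a(j)$ be the probability that $j\in B_k$, conditional on $k$ having parameters $(x,\beta,h)$ and on $\omega\in K_e$. Averaging over cells shows that, for every family $A$,
$$\mathbb E\,[u_k(B_k\cap A[k])/V_k]=\mathbb E_a\mathbb E_j\,[\,b\,\nu_a(j)\,\mathbf 1\{j\in A_a\}\,],$$
where $j$ is a uniform product at the vertex of $a$. Put $F_a=\{j:\nu_a(j)\ge\eta/b\}$. Applying the identity to the complements of these sets gives
$$\mathbb E\,[u_k(B_k\setminus F[k])/V_k]\le\eta.$$

Now fix a segment $k$, one of its nodes $a=(e,\beta,h)$, and a node $a'\prec a$. By (C1), the cell $K_e$ lies inside a cell $K'$ of $a'$. Draw a segment $l$ conditional on having node $a'$ with cell $K'$. Every product $j\in B_k\cap F_{a'}$ has its site in $K'$, so it belongs to $B_l$ with probability $\nu_{a'}(j)\ge\eta/b$. Compatibility gives
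$$\frac\eta b\,u_k(B_k\cap F_{a'})\le\mathbb E_l\,u_k(B_k\cap B_l)\le2\,\mathbb E_lV_l\le bQ^{h-1}.$$
There are at most $DP$ pairs $(a,a')$ for this segment. The total value of the sets $B_k\cap F_{a'}$ is therefore at most $b^2DPQ^{h-1}/\eta=\eta Q^h\le\eta V_k$.

Define $A^0_a=F_a\setminus\bigcup_{a'\prec a}F_{a'}$. We have shown that
$$\mathbb E\,[u_k(B_k\setminus A^0[k])/V_k]\le2\eta.$$
For each product $j$, the set $\mathcal N_j=\{a:j\in A^0_a\}$ is an antichain.

**Step 2: Most heights carry a single label.**

In $\mathcal N_j$, every projection at a greater height is at most every projection at a smaller height. So fewer than $2^s\le R$ heights contain nodes with two different projections.

On a fixed edge $e$, the labels in $\mathcal N_j$ likewise weakly decrease with height, in the lexicographic order of $(\pi_e(\beta),\beta)$. So fewer than $R$ heights contain two nodes on $e$.

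For each pair $(j,e)$, remove $j$ from all sets $A^0_{(e,\beta,h)}$ whose height $h$ is of either kind. Call the resulting family $A$. The removal affects at most a $2R/L=\eta$ fraction of the heights for each pair. By (4),
$$\mathrm{val}(B)\le3\eta+\mathbb E\,[u_k(B_k\cap A[k])/V_k].\tag{5}$$
The family $A$ has two properties.

- **(A1)** For fixed $e$ and $h$, the sets $A_{(e,\beta,h)}$ are disjoint as $\beta$ varies.
- **(A2)** For each product $j$ and height $h$, there is a right label $\gamma_h(j)$ such that $j\in A_{(e,\beta,h)}$ implies $\pi_e(\beta)=\gamma_h(j)$.

**Step 3: Groups that receive a large share contribute little.**

For a group $g$, let $\rho_{g,e}$ be the fraction of $K_e\times\mathbb F_b$ lying in $A_{(e,\beta,h)}$. Put
$$\rho_g=\frac1D\sum_e\rho_{g,e},\qquad\bar\rho(x,\beta,h)=\frac1D\sum_{e\text{ at }x}\delta(A_{(e,\beta,h)}).$$
Then $\mathbb E[u_k(A[k])/V_k\mid g]=\rho_g$ and $\mathbb E[\rho_g\mid x,\beta,h]=\bar\rho(x,\beta,h)$. By (A1), $\sum_\beta\bar\rho(x,\beta,h)\le1$. Thus
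$$\mathbb E\rho_g\le1/R.\tag{6}$$

Fix $h$ and form a random labeling with independent choices. Give $x$ the label $\beta$ with probability $\bar\rho(x,\beta,h)$, assigning any leftover probability arbitrarily. Give $v$ the label $\gamma_h(j)$ for a uniform product $j$ at $v$. By (A2), an edge $e$ at $x$ is satisfied with probability at least $\sum_\beta\bar\rho(x,\beta,h)\,\delta(A_{(e,\beta,h)})$. Averaging over edges and using the hypothesis gives
$$\mathbb E_x\sum_\beta\bar\rho(x,\beta,h)^2\le b^{-6}.$$

Conditional on $(x,\beta,h)$, the variables $\rho_{g,e}\in[0,1]$ are independent. So the conditional variance of $\rho_g$ is at most $\bar\rho/D$, and
$$\mathbb E\rho_g^2\le\mathbb E\bar\rho^{\,2}+\mathbb E\bar\rho/D\le2b^{-6}/R.$$
Groups with $\rho_g>b^{-5}$ therefore contribute at most $b^5\,\mathbb E\rho_g^2\le2\eta$ to the expectation in (5).

**Step 4: In the other groups, tiers cannot be distinguished.**

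Fix a group $g$ with $\rho_g\le b^{-5}$. The set $A[k]$ is the same for all its segments, and we denote it by $A_g$. Call a site of $K_e$ *touched* if some product at that site lies in $A_g$. The touched fraction of $K_e$ is at most $b\rho_{g,e}$. Let $E_g$ be the set of edges whose touched fraction exceeds $b^{-2}$. Markov's inequality gives $|E_g|\le D/b^2$.

By Lemma 5(a), the outer word is uniform on $E_g$ for every tier. The joint law of the inner words on $E_g$ therefore does not depend on the tier. Conditional on the entire outer word, the remaining inner words are independent of these and of each other. They are uniform on their touched sites, again by Lemma 5(a). It follows that, conditional on $g$, the vector
$$\hat u=(u_{kj}/V_k)_{j\in A_g}$$
is independent of the tier.

Let $\mathrm{OPT}_g$ be the optimum of the instance with products $A_g$, the segments of group $g$, and weights $\Pr[k\mid g]/V_k$. We bound it by the usual single-parameter argument (Myerson 1981).

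Fix a price schedule and a possible vector $\hat u$. Suppose that a tier-$i$ segment with this vector pays $p_i$ for a bundle of $\hat u$-value $w_i$. Segments with equal valuations pay the same amount, because ties favor the seller. Put $p_{-1}=w_{-1}=0$. Self-selection gives
$$w_i\ge w_{i-1},\qquad p_i-p_{i-1}\le2^iQ^h(w_i-w_{i-1}).$$
Hence
$$\sum_{i=0}^{r-1}\frac{p_i}{2^iQ^h}\le\sum_{i=0}^{r-1}\sum_{i'=0}^{i}2^{i'-i}(w_{i'}-w_{i'-1})\le2w_{r-1}\le2\|\hat u\|_1.$$
Given $\hat u$, each tier has probability $1/r$. Also $\mathbb E[\|\hat u\|_1\mid g]=\rho_g$. Thus $\mathrm{OPT}_g\le2\rho_g/r$.

The pairs $(B_k\cap A_g,\ 2u_k(B_k))$ form a plan for this instance. Inequality (1) with $I=2$ yields
$$\mathbb E\,[u_k(B_k\cap A_g)/V_k\mid g]\le\frac{32\rho_g}r+\frac12\,\mathbb E\,[u_k(B_k)/V_k\mid g].$$

Average this over the groups with $\rho_g\le b^{-5}$. Combining it with (5), (6) and Step 3 gives
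$$\mathrm{val}(B)\le5\eta+\frac{32}{rR}+\frac12\mathrm{val}(B).$$
Since $\eta\le1/(rR)$, we conclude that $\mathrm{val}(B)\le74/(rR)$. $\square$

### C.5 Proof of Theorem 3

By Theorem 1 and Lemmas 6 and 7, satisfiable formulas give $\mathrm{OPT}\ge1/(8R)$. Unsatisfiable formulas give $\mathrm{OPT}\le592/(rR)$. An estimate of OPT with ratio less than $r/4736$ therefore decides satisfiability.

Suppose instead that an algorithm returns a menu earning at least $\mathrm{OPT}/\lambda$. Theorem 1(b) converts it into a compatible assignment $B$ with
$$\mathrm{OPT}/(64\lambda)\le\mathrm{val}(B)/8\le\mathrm{OPT}.$$
So, in either form of the problem, achieving ratio $c_1\log b$ decides satisfiability for some absolute constant $c_1>0$.

It remains to bound sizes. The quantities $D,R,L,P$ and $\log q$ are polynomial in $b$. A segment values at most $Dq^P$ products, and $n=|\mathcal V|\,bq^P$. There are at most $|\mathcal X|RL\,q^{PD}$ groups, each with at most $r\,b^{D+Dq^P}$ segments. All codes have length at most $Dq^P$. Hence, for an absolute constant $C$,
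$$d\le2^{b^C},\qquad n\le N^{C\log b}\,2^{b^C},\qquad\text{construction time}\le N^{C\log b}\,2^{2^{b^C}}.$$

For (i), choose a prime $b$ between $\frac12(\log d_0)^{1/C}$ and $(\log d_0)^{1/C}$. The reduction takes polynomial time and has $d\le d_0$. Moreover, $\log b=\Omega(\log\log d_0)$.

For (ii), choose a prime $b$ between $\frac12(\log N)^{1/(2C)}$ and $(\log N)^{1/(2C)}$. The instance is built in time $2^{N^{o(1)}}$, and
$$\log\log n=O(\log\log N)=O(\log b).$$
For a sufficiently small constant $c$, a polynomial-time algorithm with ratio $c\log\log n$ would decide 3SAT in time $2^{N^{o(1)}}$. This contradicts ETH. $\square$

## D Proof of Theorem 4

Take a lottery menu with revenue $\rho\ge\mathrm{OPT}_{\rm lot}/2$, and ignore products that it never delivers. Optimal customer strategies exist by backward induction on the set of products owned.

Let $x_{kj}$ be the probability that segment $k$ obtains product $j$, and let $p_k$ be its expected payment. When all prices are multiplied by 8, let the corresponding quantities be $z_{kj}$ and $8p'_k$. Then $\sum_k\alpha_kp'_k\le\mathrm{OPT}_{\rm lot}/8\le\rho/4$. At the original prices, each segment weakly prefers its first strategy to its second. Therefore
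$$\sum_k\alpha_k\,u_k\cdot(x_k-z_k)\ge3\rho/4.\tag{7}$$

At the higher prices, segment $k$ could finish its own strategy and then imitate the original strategy of $l$ with fresh draws. This cannot increase its surplus, so
$$u_k\cdot(x_l-z_k)_+\le\sum_ju_{kj}x_{lj}(1-z_{kj})\le8p_l.\tag{8}$$

Let $\pi_j$ be the least ratio of an entry's price to its probability of delivering $j$, over entries where that probability is positive. The expected number of copies of $j$ that $k$ receives is at least $x_{kj}$. Hence $\pi_jx_{kj}\le p_k$.

Two kinds of pairs $(k,j)$ contribute little to (7).

- If $u_{kj}>8\pi_j$, then $z_{kj}=1$, because a customer lacking $j$ would gain by buying again. These pairs contribute at most zero.
- For each $k$, the pairs with $0<u_{kj}<\pi_j/(4d)$ contribute at most $\alpha_kp_k/4$ in total.

Call the remaining pairs with $u_{kj}>0$ *relevant*. They contribute at least $\rho/2$ to (7). Put $H'=\lceil\log(64d)\rceil$. The relevant values of each product lie in $H'$ intervals of the form $[s,2s)$. By (2), the sum of $\alpha_ku_{kj}$ over relevant pairs is at most $2H'\,\mathrm{OPT}$.

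For $\tau\in(0,1]$, define
$$B^\tau_k=\{j:\ (k,j)\text{ is relevant and }z_{kj}+1/H'<\tau\le x_{kj}\}.$$
Every $j\in B^\tau_k\cap B^\tau_l$ satisfies $x_{lj}-z_{kj}>1/H'$. By (8), $B^\tau$ is a plan with $t_l=8H'p_l$, and its load is $8H'\rho$. Averaging over $\tau$ shows that some cutoff has $\mathrm{val}(B^\tau)\ge\rho/2-2\,\mathrm{OPT}$.

Apply (1) with $I=\lceil\log(32H')\rceil$ to obtain
$$\rho/2-2\,\mathrm{OPT}\le8I\cdot\mathrm{OPT}+\rho/4.$$
Thus $\mathrm{OPT}_{\rm lot}\le2\rho\le(64I+16)\,\mathrm{OPT}=O(\log\log d)\cdot\mathrm{OPT}$. $\square$
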